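# How many observations does a circular density need to have an optimal bandwidth?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact mean integrated squared error of a circular kernel density estimator may have no minimising bandwidth. We study how this depends on the shape of a square integrable density, for both the Parzen–Rosenblatt type estimator and the standard one. The kernel is continuous and symmetric, and decreases from a strict maximum at the origin. We prove that every non-uniform unimodal density has an optimal bandwidth at every sample size if and only if the kernel is not, in an explicit sense, extremely flat at the origin. The proof rests on an inequality for the distance between two observations from a unimodal circular distribution. Under further conditions on the kernel, met by the Gaussian and parabolic ones, we then treat densities with at most $m$ modes, for fixed $m\ge2$. Among those with no optimal bandwidth at sample size $n$, the supremum of the total variation distance from uniformity is asymptotically $\sqrt{m\gamma}\,\log n/(2\pi\sqrt n)$, where $\gamma$ is an explicit constant of the kernel. For the Kuiper distance the same formula holds with $m=2$ and no shape restriction.

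**Keywords:** circular data; kernel density estimator; exact optimal bandwidth; unimodality; critical sample size.

**AMS Subject Classification (2020):** 62H11, 62G07, 60E15.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent angles with a common square integrable density $f$, regarded as a $2\pi$-periodic function, and let $d(\theta)$ be the distance from $\theta$ to $2\pi\mathbb Z$. For a kernel $K$ on $\mathbb R$ and a bandwidth $h>0$, consider the estimator

$$\hat f_n(\theta;h)=\frac1n\sum_{i=1}^n\kappa_h(\theta-X_i),\qquad \kappa_h(\theta)=\frac{K(s(\theta)/h)}{Z_h},\tag{1}$$

where $Z_h$ makes $\kappa_h$ integrate to one. The choice $s(\theta)=d(\theta)$ gives the Parzen–Rosenblatt type (PR-type) estimator of Tenreiro (2022). The choice $s(\theta)=2|\sin(\theta/2)|$ gives the standard estimator for circular data (Hall et al., 1987), which is the von Mises kernel estimator when $K$ is Gaussian. All our results cover both choices. An *optimal bandwidth* is a minimiser on $(0,\infty)$ of

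$$h\mapsto \mathrm{MISE}(f;h,n)=\mathrm E\int_0^{2\pi}\{\hat f_n(\theta;h)-f(\theta)\}^2d\theta .$$

On the line, under mild conditions on the kernel, a minimiser exists for every square integrable density and every $n$ (Chacón et al., 2007). Tenreiro (2023) found that the circle behaves differently. As $h\to\infty$ the estimator tends to the uniform density $f_0=1/(2\pi)$, and this limit may have a smaller error than every finite bandwidth. For the PR-type estimator he illustrated the phenomenon numerically with three mixture models. He proved that each $f\ne f_0$ has an optimal bandwidth from some unspecified sample size onwards (his Theorem 4). He also gave an integral condition on $K$ and the autocorrelation of $f$ that ensures existence for all $n$ (his Theorem 5). More recently, Chacón et al. (2026), in a study of cross-validation on the sphere, obtain existence under mild non-uniformity conditions. We rely on their abstract for this description.

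We ask which shapes of $f$ can cause the failure, and for how many observations it can last. Write $N(f)$ for the least sample size at which $f$ has an optimal bandwidth.

Our first answer is that one mode cannot cause it. For the Gaussian, parabolic, triangular and Laplace kernels, among others, $N(f)=1$ for every unimodal $f\neq f_0$, however skew or close to uniform it may be. We characterise the kernels with this property among the continuous, symmetric, unimodal kernels with a strict maximum.

Our second answer concerns a fixed number $m\ge2$ of modes and requires more regularity of $K$. Among densities with at most $m$ modes and total variation distance at least $\delta$ from $f_0$, the largest value of $N(f)$ is asymptotically

$$\frac{m\,\gamma(K)}{\pi^2}\,\frac{\log^2(1/\delta)}{\delta^2}\quad(\delta\to0),\qquad \gamma(K)=\frac{R(K)}{2K(0)-R(K)},\tag{2}$$

where $K$ is scaled to integrate to one and $R(K)=\int K^2$.

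Section 2 gives an exact criterion for existence. Section 3 treats unimodal densities and Section 4 the general case. Section 5 contains some conclusions, and the proofs are collected in Section 6.

## 2. An exact criterion for existence

The following assumption is in force throughout.

**(A.1)** $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$, with $K(u)<K(0)$ for $u\ne0$.

The last requirement excludes a degenerate case. If $K$ is constant near the origin, the estimator equals $f_0$ for all large $h$, and a minimiser exists trivially.

For a periodic function $w$, let $\varphi_w(k)=\int_0^{2\pi}w(\theta)e^{ik\theta}d\theta$. Put $g=f-f_0$, $p_k=|\varphi_f(k)|^2$ and $\lambda_k=\lambda_k(h)=\varphi_{\kappa_h}(k)\in[-1,1]$. Sums over $k$ always run over positive integers. Define

$$B(h)=\sum_k(2\lambda_k-\lambda_k^2)p_k,\qquad V(h)=\sum_k\lambda_k^2(1-p_k),\qquad S(h)=\sum_k\lambda_k^2 .$$

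The next statement combines the classical Fourier form of the MISE (Watson and Leadbetter, 1963) with the comparison against $h=\infty$ used by Chacón et al. (2007) and Tenreiro (2023).

**Proposition 1.** *Under (A.1),*

$$\pi\Big\{\mathrm{MISE}(f;h,n)-\int_0^{2\pi}g^2\Big\}=\frac{V(h)}n-B(h),\tag{3}$$

*and an optimal bandwidth exists if and only if $nB(h)\ge V(h)$ for some $h>0$. The uniform density never has one. If $f\ne f_0$, then $N(f)$ is finite and an optimal bandwidth exists exactly when $n\ge N(f)$.*

## 3. Existence for unimodal densities

We say that $f$ has *at most $m$ modes* if there are points $z_0\le z_1\le\dots\le z_{2m}=z_0+2\pi$ such that a version of $f$ is nonincreasing on $I_j=(z_{j-1},z_j)$ for odd $j$ and nondecreasing on $I_j$ for even $j$. Empty arcs, jumps and plateaus are allowed. When $m=1$ we call $f$ *unimodal*.

On the line, the difference of two independent observations from a unimodal distribution is unimodal (Hodges and Lehmann, 1954). This is false on the circle. For $0<b<1$ and $0<\varepsilon<f_0$, the density

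$$f(\theta)=f_0+\varepsilon\sin(2\pi\theta/b)\,\mathbf 1(0\le\theta\le b),\qquad \theta\in[0,2\pi),\tag{4}$$

is unimodal. The density of $X_1-X_2$ exceeds $f_0$ at the origin and equals $f_0$ near $\pi$, so it must fall below $f_0$ in between. The following weaker property does survive.

**Theorem 1.** *If $X_1$ and $X_2$ are independent with the same unimodal circular density, then*

$$\mathrm P\{d(X_1-X_2)\le r\}\ge r/\pi\qquad\text{for all } r\in[0,\pi].$$

The right-hand side is the value under uniformity. The density (4) also gives equality for all $r\ge b$. Two modes are enough to break the inequality: for $f(\theta)=(1+\cos2\theta)/(2\pi)$ the probability is $r/\pi+\sin(2r)/(4\pi)$.

Among all circular distributions, the uniform one maximises $\mathrm E\,d(X_1-X_2)^p$, $p>0$, only when $p\le1$ (see Bilyk et al., 2018). By Theorem 1 it does so among unimodal densities for every $p>0$.

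Now put $F(u)=K(0)-K(u)$ for $u\ge0$. We call $K$ *superflat* if there are $b\in(0,1)$ and $C>0$ such that

$$F(bu)\le C\,F(u)^2\qquad\text{for all small }u>0.\tag{5}$$

Iterating (5) shows that $F(u)\le\exp(-u^{-\alpha})$ near zero, for some $\alpha>0$. Kernels with $F(u)=\exp(-u^{-\alpha})$ near zero are indeed superflat.

**Theorem 2.** *Assume (A.1).*

*(a) If $K$ is not superflat, every square integrable unimodal density $f\ne f_0$ has an optimal bandwidth for every $n\ge1$.*

*(b) If $K$ is superflat, then for every $n$ there is a continuous unimodal density $f\ne f_0$ with no optimal bandwidth at sample size $n$.*

Part (a) applies whenever $F(u)\ge cu^p$ near zero for some $c,p>0$. It needs no symmetry or smoothness of $f$, and no expansion of $K$ at the origin.

## 4. Asymptotic behaviour of the critical sample size

We measure departure from uniformity by the total variation and Kuiper distances,

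$$\delta_{\rm TV}(f)=\frac12\int_0^{2\pi}|g|,\qquad \delta_{\rm Ku}(f)=\sup_{I\text{ an arc}}\Big|\int_Ig\Big| .$$

With the convention $N(f_0)=\infty$, and with $f$ ranging over square integrable densities, let

$$\Delta_m(n)=\sup\{\delta_{\rm TV}(f): f\text{ has at most $m$ modes},\ N(f)>n\},$$

$$\Delta_{\rm Ku}(n)=\sup\{\delta_{\rm Ku}(f): N(f)>n\}.$$

We need one more assumption.

**(A.2)** $\int u^2K(u)du<\infty$; $K$ is absolutely continuous with a derivative of bounded variation; and $K$ is four times continuously differentiable near zero, with $K''(0)<0$.

The Gaussian, parabolic and biweight kernels satisfy (A.1) and (A.2). Their constants $\gamma=\gamma(K)$ in (2) are $1/(2\sqrt2-1)$, $2/3$ and $8/13$, respectively. Under both assumptions Theorem 2 gives $\Delta_1(n)=0$ for all $n$.

**Theorem 3.** *Assume (A.1) and (A.2), and fix $m\ge2$. There is a constant $C$, depending only on $K$ and $m$, such that for all $n\ge1$*

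$$\Delta_m(n)\le\frac{\sqrt{m\gamma}}{2\pi}\frac{\log n}{\sqrt n}+\frac C{\sqrt n},\qquad \Delta_{\rm Ku}(n)\le\frac{\sqrt{2\gamma}}{2\pi}\frac{\log n}{\sqrt n}+\frac C{\sqrt n}.$$

The leading terms cannot be improved.

**Theorem 4.** *Under the conditions of Theorem 3,*

$$\lim_{n\to\infty}\frac{\sqrt n}{\log n}\Delta_m(n)=\frac{\sqrt{m\gamma}}{2\pi},\qquad \lim_{n\to\infty}\frac{\sqrt n}{\log n}\Delta_{\rm Ku}(n)=\frac{\sqrt{2\gamma}}{2\pi}.$$

Inverting these relations gives, for these kernels, a sharp quantitative form of Theorem 4 of Tenreiro (2023).

**Corollary 1.** *Under the conditions of Theorem 3, as $\delta\to0$,*

$$\sup\{N(f): f\text{ has at most $m$ modes},\ \delta_{\rm TV}(f)\ge\delta\}\sim\frac{m\gamma}{\pi^2}\frac{\log^2(1/\delta)}{\delta^2},$$

$$\sup\{N(f):\delta_{\rm Ku}(f)\ge\delta\}\sim\frac{2\gamma}{\pi^2}\frac{\log^2(1/\delta)}{\delta^2}.$$

The densities constructed for Theorem 4 are bounded and have jumps. Around each jump point $x$, the function $g$ resembles a multiple of $1/(\theta-x)$ over a wide range of scales. All these scales contribute to the distance from uniformity, while a single bandwidth can exploit only a few of them. This is the source of the logarithm.

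## 5. Conclusions

For kernels that satisfy (A.1) and are not superflat, a non-uniform density can lack an optimal bandwidth only if it has at least two modes. If (A.2) also holds, the worst-case critical sample size is given by (2).

The logarithm has a statistical consequence. The test of uniformity of Kuiper (1960) has power tending to one whenever $\sqrt n\,\delta_{\rm Ku}(f)\to\infty$. By Theorem 4 there are therefore sequences of densities for which uniformity is rejected with probability tending to one, although the uniform density has a smaller MISE than the kernel estimator with any nonrandom bandwidth.

We have not determined the second-order terms in Theorem 4, nor the corresponding limits for kernels with a corner at the origin.

## 6. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. From Lemma 2 onwards they depend only on $K$ and $m$, unless a subscript indicates otherwise.

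**Proof of Proposition 1:** The $k$th Fourier coefficient of (1) has mean $\lambda_k\varphi_f(k)$ and variance $\lambda_k^2(1-p_k)/n$. Parseval's identity gives (3).

The map $h\mapsto\kappa_h$ is continuous in the uniform norm, and $\kappa_h\to f_0$ uniformly as $h\to\infty$. Hence the MISE is continuous and tends to $\int g^2$. By (A.1), $\kappa_h$ is never constant, so $S(h)=\pi\int(\kappa_h-f_0)^2$ is continuous and positive.

As $h\to0$ we have $Z_h\ge ch$ and $K(x/h)=o(h)$ for each $x>0$. Thus $\kappa_h$ concentrates at the origin and every $\lambda_k$ tends to one. It follows that $S(h)\to\infty$, that $V(h)\ge S(h)-\sum_k p_k\to\infty$, and that $B(h)\to\sum_k p_k$.

A minimiser therefore exists exactly when (3) is nonpositive for some $h$. Since $p_k<1$, we have $V>0$, and the remaining assertions follow. ∎

For Theorem 1 we rescale the circle to have length one. Fix $0<r<1/2$ and put $L=1-2r$. Let $q$ be the 1-periodic function equal to $\mathbf 1(|x|\le r)-2r$ on $[-1/2,1/2]$. Let $W$ be the even, 1-periodic, continuously differentiable function with $W(0)=0$ and $W''=q$. Explicitly,

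$$W(x)=Lx^2/2\ \text{ on }[0,r],\qquad W(x)=rx(1-x)-r^2/2\ \text{ on }[r,1-r].$$

In particular $W(x)\le rx(1-x)$ on $[0,1]$, and $W'(x)=\min\{Lx,r(1-2x)\}$ on $[0,1/2]$.

**Lemma 1.** *For all real $a$ and $b$,*

$$W(a)+W(b)-W(a-b)\ge W'(a)W'(b)/L .$$

**Proof:** By periodicity, parity and symmetry in $(a,b)$, it suffices to take $0\le b\le a\le1/2$ and to prove both the stated inequality and

$$W(a+b)-W(a)-W(b)\le W'(a)W'(b)/L.\tag{6}$$

On $[0,1/2]$ the function $W'$ is nonnegative and concave, hence subadditive. Therefore

$$W(a)+W(b)-W(a-b)=\int_0^b\{W'(a-t)+W'(t)\}dt\ge bW'(a)\ge W'(a)W'(b)/L .$$

For (6), suppose first that $b\le r$. Since $W''\le L$, we have $W'(a+t)\le W'(a)+Lt=W'(a)+W'(t)$ for $0\le t\le b$. Integration bounds the left side of (6) by $bW'(a)=W'(a)W'(b)/L$.

If $b>r$, the bound $W(a+b)\le r(a+b)(1-a-b)$ shows that the left side of (6) is at most $r^2-2rab$. The right side is

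$$\frac{r^2(1-2a)(1-2b)}L=r^2-2rab+\frac{2r(a-r)(b-r)}L\ge r^2-2rab .\qquad∎$$

**Proof of Theorem 1:** Put $Q(v,w)=\iint q(x-y)v(x)w(y)\,dx\,dy$. We must show that $Q(f,f)\ge0$.

Suppose that $H$ is even, 1-periodic and nonincreasing on $[0,1/2]$. Then so is $t\mapsto\int_{t-\alpha}^{t+\alpha}H$, for $0\le\alpha\le1/2$. Indeed, its derivative is $H(t+\alpha)-H(t-\alpha)$ almost everywhere, and for $t\in[0,1/2]$ the point $t+\alpha$ is at least as far from $\mathbb Z$ as $t-\alpha$.

Apply this twice, starting from $H=q$. It follows that, for arcs $I$ and $J$ of given lengths $a$ and $b$, the quantity $Q(\mathbf 1_I,\mathbf 1_J)$ is a nonincreasing function of the distance between their centres. For nested arcs this distance is at most $|a-b|/2$, so

$$Q(\mathbf 1_I,\mathbf 1_J)\ge Q(\mathbf 1_{[0,a]},\mathbf 1_{[0,b]})=W(a)+W(b)-W(a-b).$$

Up to null sets, the level sets $J_y=\{f>y\}$ are nested arcs. Their lengths $a_y$ satisfy $\int_0^\infty a_y\,dy=1$ and $|W'(a_y)|\le a_y$. Since $f=\int_0^\infty\mathbf 1_{J_y}dy$, Lemma 1 gives

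$$Q(f,f)=\int_0^\infty\!\!\int_0^\infty Q(\mathbf 1_{J_y},\mathbf 1_{J_z})\,dy\,dz\ge\frac1L\Big(\int_0^\infty W'(a_y)\,dy\Big)^2\ge0.\qquad∎$$

We return to the circle of length $2\pi$. Let $\rho(x)=\min(x,\pi)$ for the PR-type estimator and $\rho(x)=2\arcsin\min(x/2,1)$ for the standard one. Khinchin's representation of a unimodal density as a mixture of uniform densities gives, for almost all $\theta$,

$$K(s(\theta)/h)=\int_0^\infty\mathbf 1\{d(\theta)\le\rho(hu)\}\,dF(u).\tag{7}$$

**Proof of Theorem 2:** Put $a=s(\pi)/h$. Then $2u/a\le\rho(hu)\le\pi u/a$ for $u\le a$, and $\rho(hu)=\pi$ for $u\ge a$. Also $Z_h\to2\pi K(0)$ as $a\to0$. Define

$$A(r)=\iint\mathbf 1\{d(x-y)\le r\}g(x)g(y)\,dx\,dy=\mathrm P\{d(X_1-X_2)\le r\}-\frac r\pi .$$

By Parseval's identity and (7),

$$D(h):=\sum_k\lambda_kp_k=\frac\pi{Z_h}\int_0^aA(\rho(hu))\,dF(u).\tag{8}$$

Note that $B\le2D$ and $V-B=S-2D$.

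(a) Suppose that a unimodal $f\ne f_0$ has $N(f)>1$. By Proposition 1, $2D(h)<S(h)$ for all $h$. We show that $K$ is superflat.

Let $G(a)=a^{-1}\int_0^au\,dF(u)$, so that $G(a)\le F(a)$. The autocorrelation of $g$ is continuous and positive at zero, and $A(r)$ is its integral over $[-r,r]$. Hence there is $b\in(0,1)$ with $A(r)\ge cr$ on $[0,\pi b]$. By Theorem 1, $A\ge0$ elsewhere. Thus (8) gives $D(h)\ge c\,G(ba)$ for small $a$.

On the other hand,

$$S(h)=\frac\pi{Z_h^2}\min_{y\in\mathbb R}\int_0^{2\pi}\{K(s(\theta)/h)-y\}^2d\theta.\tag{9}$$

Take $y=K(a)$, for which the expression in braces lies in $[0,F(a)]$. Using (7), we obtain for small $a$

$$S(h)\le\frac{\pi F(a)}{Z_h^2}\int_0^a2\rho(hu)\,dF(u)\le CF(a)G(a).$$

Hence $G(ba)\le CF(a)G(a)$. In particular $G(ba)\le G(a)/2$ for all small $a$. Since $F(x)-F(bx)\le G(x)/b$ for every $x>0$,

$$F(ba)\le\frac1b\sum_{j\ge1}G(b^ja)\le\frac2b\,G(ba)\le CF(a)^2 .$$

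This is (5).

(b) Take $b$ from (5) and $f$ from (4). Then $|A|\le\varepsilon^2$, and $A(r)=0$ for $r\ge b$. By (8) and (5), for small $a$,

$$D(h)\le C\varepsilon^2F(ba/2)\le C\varepsilon^2F(a/2)^2 .$$

The sets $\{s/h\le ba/2\}$ and $\{s/h\ge a/2\}$ have measures at least $2b$ and $\pi$. So (9) and (5) give, for small $a$,

$$S(h)\ge c\{F(a/2)-F(ba/2)\}^2\ge cF(a/2)^2 .$$

Thus $D(h)\le C\varepsilon^2S(h)$ for $h\ge h_1$, with $C$ and $h_1$ independent of $\varepsilon$. The same bound holds on $(0,h_1]$, where $S$ is bounded away from zero and $D\le\sum_k p_k\le C\varepsilon^2$. Finally, $V\ge(1-\varepsilon^2)S$. For given $n$ and small $\varepsilon$ we get $nB(h)<V(h)$ for all $h$. ∎

From now on we assume (A.2). Write $R=R(K)$, $K^*(t)=\int K(u)e^{itu}du$ and $\psi=2K^*-(K^*)^2$. Since $K'$ has bounded variation, $|K^*(t)|+|\psi(t)|\le C\min(1,t^{-2})$. Fourier inversion and Plancherel's identity give

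$$\Psi:=\int_0^\infty\psi(t)\,dt=\pi\{2K(0)-R\}=\pi R/\gamma,$$

which is positive because $R\le K(0)$.

We use the following bound repeatedly. If $x>0$, $q_k\ge0$ and $\sum_{k\le y}q_k\le\beta y$ for all $y\ge x$, then

$$\sum_k\min(1,x^2/k^2)\,q_k=\int_x^\infty\frac{2x^2}{y^3}\sum_{k\le y}q_k\,dy\le2\beta x.\tag{10}$$

**Lemma 2.** *(i) For $h\le H$ we have $|\lambda_k(h)|\le C_H(hk)^{-2}$.*

*(ii) For $h\le1$ we have $|S(h)-\pi R/h|\le C$. If moreover $q_k\ge0$ and $\sum_{k\le y}q_k\le\beta y$ for all $y\ge h^{-2}$, then*

$$\sum_k|2\lambda_k-\lambda_k^2-\psi(hk)|\,q_k\le C\beta.$$

*(iii) There is $h_1\ge1$ such that the following holds for $h\ge h_1$. For the PR-type estimator, $c_h\le(-1)^{k+1}k^2\lambda_k(h)\le2c_h$ for all $k$, with some $c_h>0$. For the standard estimator, $|\lambda_k(h)|\le Ck^{-2}S(h)$ for all $k\ge2$.*

**Proof:** (i) The derivative of $K(s(\cdot)/h)$ has total variation at most $C/h$ on the circle, and $Z_h\ge c_Hh$. Integrate by parts twice.

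(ii) Both versions of $\rho$ satisfy $|\rho(x)-x|\le Cx^3$ for all $x>0$. By (7), the $L_1(\mathbb R)$ distance between $h^{-1}K(s(\theta)/h)\mathbf 1(|\theta|\le\pi)$ and $h^{-1}K(\theta/h)$ is at most

$$\frac2h\int_0^\infty|\rho(hu)-hu|\,dF(u)\le Ch^2\int_0^\infty u^3dF(u)\le Ch^2 .$$

Normalising the first function at most doubles this distance. Together with (i), this gives

$$|\lambda_k-K^*(hk)|\le Ch^2\min(1,h^{-4}k^{-2}).$$

The second assertion now follows from (10) with $x=h^{-2}$. In the same way, $|S(h)-\sum_kK^*(hk)^2|\le C$. The function $(K^*)^2$ has an integrable derivative, so the last sum is $h^{-1}\int_0^\infty(K^*)^2+O(1)=\pi R/h+O(1)$.

(iii) For the PR-type estimator and large $h$,

$$\frac{k^2Z_h\lambda_k}2=\frac{(-1)^k}hK'\Big(\frac\pi h\Big)-\frac1{h^2}\int_0^\pi K''\Big(\frac\theta h\Big)\cos k\theta\,d\theta=\frac{\pi K''(0)}{h^2}\{(-1)^k+o(1)\},$$

uniformly in $k$.

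For the standard estimator, Taylor's formula gives $K(s(\theta)/h)=K(0)+K''(0)(1-\cos\theta)/h^2+E_h(\theta)$. Here $E_h$ is periodic and twice continuously differentiable, with $|E_h''|\le Ch^{-4}$. For large $h$ it follows that $|\lambda_k|\le Ch^{-4}k^{-2}$ when $k\ge2$, while $S(h)\ge\lambda_1^2\ge ch^{-4}$. ∎

**Lemma 3.** *If $N(f)>n$, then for all $M\ge1$*

$$\sum_{k\le M}p_k\le\frac{CM}n,\qquad \sum_{k\le M}\frac{p_k}k\le\frac{\gamma\log M+C}n.\tag{11}$$

**Proof:** Since $\psi$ may change sign, we average over bandwidths. Put $\Psi_\alpha(x)=\int_0^xt^\alpha\psi(t)dt$. We first show that, for some $\alpha\in(0,1/2)$,

$$\Psi_\alpha(x)\ge c\min(x,1)^{1+\alpha},\qquad x>0.\tag{12}$$

Let $\operatorname{sinc}t=\sin t/t$. The integral $\int_0^x(2\operatorname{sinc}t-\operatorname{sinc}^2t)dt$ is positive for all $x>0$. For $x\le\pi$ this is clear. For $x>\pi$ it follows from $\int_0^x\operatorname{sinc}\ge\int_0^{2\pi}\operatorname{sinc}>1$ and $\int_0^\infty\operatorname{sinc}^2=\pi/2$.

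Now $K^*(t)=\mathrm E\operatorname{sinc}(Ut)$, where $U$ has law $2u\,dF(u)$. Jensen's inequality for the concave function $y\mapsto2y-y^2$ therefore gives $\Psi_0(x)>0$ for all $x>0$. Moreover $\Psi_0(\infty)=\Psi>0$, $\psi\ge1/2$ near zero, and $\Psi_\alpha\to\Psi_0$ uniformly as $\alpha\to0$. These facts prove (12).

For $T\ge1$ let $\beta_T=\sup_{y\ge T}y^{-1}\sum_{k\le y}p_k$, which is at most one. By Proposition 1, $nB<V\le S$. Lemma 2(ii) then gives

$$\sum_k\psi(hk)p_k\le\frac{\pi R}{nh}+\frac Cn+C\beta_T,\qquad 0<h\le1/T.\tag{13}$$

Multiply by $h^\alpha$ and integrate over $(0,1/y)$, where $y\ge T$. By (12),

$$cy^{-1-\alpha}\sum_{k\le y}p_k\le\sum_k\frac{\Psi_\alpha(k/y)}{k^{1+\alpha}}\,p_k\le\frac{Cy^{-\alpha}}n+C\beta_Ty^{-1-\alpha}.$$

Hence $\beta_T\le C/n+C\beta_T/T$, with $C$ independent of $T$. Fixing $T$ large gives $\beta_1\le T\beta_T\le C/n$, which is the first inequality in (11).

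Next take $T=1$ in (13) and integrate over $[1/M,1]$:

$$\sum_k\frac{\Psi_0(k)-\Psi_0(k/M)}k\,p_k\le\frac{\pi R\log M+C}n .$$

We have $|\Psi_0(x)|\le Cx$ and $|\Psi_0(x)-\Psi|\le C/x$. So the coefficient of $p_k$ differs from $\Psi\,\mathbf 1(k\le M)/k$ by at most $Ck^{-2}+CM^{-1}\min(1,M^2/k^2)$. By (10), these differences contribute at most $C\beta_1\le C/n$. Dividing by $\Psi$ completes the proof. ∎

Given points $z_0\le\dots\le z_{2m}$ as in Section 3, let $\ell_j$ be the length of $I_j$. Let $\sigma_0$ be the periodic function that rises linearly from 0 to 1 on each odd arc $I_j$ and falls linearly from 1 to 0 on each even one. Although $\sigma_0$ has $2m$ ramps, at any given scale they produce at most $m$ jumps. This is what the next lemma expresses.

**Lemma 4.** *Uniformly in the points $z_j$ and in $M\ge1$,*

$$\sum_{k\le M}k|\varphi_{\sigma_0}(k)|^2\le m\log M+C .$$

**Proof:** We have $k|\varphi_{\sigma_0}(k)|=|\sum_j(-1)^j\nu_j(k)|$, where $\nu_j(k)$ is the mean of $e^{ik\theta}$ over $I_j$, or $e^{ikz_j}$ if $\ell_j=0$.

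Let $T\ge m$ be a power of two. Call $j$ *long* if $T\ell_j>1$ and *short* otherwise. Put

$$\epsilon_T=\sum_j\min\{T\ell_j,(T\ell_j)^{-1}\}.$$

Then $\epsilon_T\le2m$, and the sum of $\epsilon_T$ over all powers of two is at most $8m$.

Some arc has length at least $\pi/m$, so there is a long index. In cyclic order each maximal run of short indices is followed by a long one, so there are at most $m$ runs. Choose a point $x_l$ in the closed arc occupied by the $l$th run. The sum $\xi_l$ of $(-1)^j$ over that run belongs to $\{-1,0,1\}$.

Let $T\le k<2T$. For long $j$ we have $|\nu_j(k)|\le2\epsilon_T$, and for $j$ in the $l$th run we have $|\nu_j(k)-e^{ikx_l}|\le2\epsilon_T$. Hence

$$k^2|\varphi_{\sigma_0}(k)|^2\le\Big|\sum_l\xi_le^{ikx_l}\Big|^2+C\epsilon_T .$$

Two distinct runs are separated by a long arc in both directions around the circle. Summation by parts therefore gives, for $l\ne l'$,

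$$\Big|\sum_{T\le k<2T}\frac{e^{ik(x_l-x_{l'})}}k\Big|\le\frac C{T\,d(x_l-x_{l'})}\le C\epsilon_T .$$

Expanding the square, we obtain

$$\sum_{T\le k<2T}k|\varphi_{\sigma_0}(k)|^2\le m\sum_{T\le k<2T}\frac1k+C\epsilon_T .$$

Sum over the powers of two in $[m,M]$. The omitted terms have $k<2m$ and contribute at most $C$. ∎

**Proof of Theorem 3:** We pass from Fourier coefficients to distances through a smoothed test function, as in the inequality of Erdős and Turán (1948). Let $N(f)>n$ and $M=\sqrt n$. By (10), (11) and the Cauchy–Schwarz inequality,

$$\sum_k\min(1,x^2/k^2)\sqrt{p_k}\le Cx/\sqrt n,\qquad x>0.\tag{14}$$

For every real square integrable $\sigma$, Parseval's identity gives

$$\Big|\int g\sigma\Big|\le\frac1\pi\sum_k\sqrt{p_k}\,|\varphi_\sigma(k)|.\tag{15}$$

*Step 1: reduction to $\sigma_0$.* Suppose that $f$ has at most $m$ modes, and let $\sigma_0$ be the corresponding function in Lemma 4. The symmetric triangular probability density on an arc of length $t$ has Fourier coefficients bounded by $\min\{1,16/(tk)^2\}$. By (14) and (15), the mean of $g$ under this density is at most $C/(t\sqrt n)$ in absolute value.

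Consider an arc $I_j=(z,z+\ell)$ on which $g$ is nonincreasing. Applying the last bound to $(z,z+t)$ and to $(z+t,z+\ell)$ gives

$$g_+(z+t)\le\frac C{t\sqrt n},\qquad g_-(z+t)\le\frac C{(\ell-t)\sqrt n}.$$

Since $\sigma_0(z+t)=t/\ell$, on this arc we have

$$g_-+g\sigma_0=g_+\sigma_0+g_-(1-\sigma_0)\le C/(\ell\sqrt n).$$

The nondecreasing arcs are treated by reflection. Integration yields

$$\delta_{\rm TV}(f)=\int g_-\le-\int g\sigma_0+C/\sqrt n.\tag{16}$$

*Step 2: removal of high frequencies.* Put $\sigma(\theta)=\min\{\sigma_0(\theta),M\min_jd(\theta-z_j)\}$. Then $\sigma\le\sigma_0$ and $\int(\sigma_0-\sigma)\le C/M$. Because $-g\le f_0$,

$$-\int g\sigma_0\le-\int g\sigma+C/\sqrt n.\tag{17}$$

On each $I_j$ the function $\sigma$ is concave, vanishes at the endpoints and has slopes in $[-M,M]$. Thus $\sigma'$ has total variation at most $CM$, and $|\varphi_\sigma(k)|\le CM/k^2$. By (14), the terms with $k>M$ in (15) contribute at most $C/\sqrt n$.

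*Step 3: low frequencies.* We have $|\varphi_\sigma(k)-\varphi_{\sigma_0}(k)|\le C/M$ and $|\varphi_{\sigma_0}(k)|\le2m/k$. So the bound of Lemma 4 also holds for $\sigma$, with a larger $C$. By (11) and the Cauchy–Schwarz inequality, the terms with $k\le M$ in (15) contribute at most

$$\frac1\pi\Big(\frac{\gamma\log M+C}n\Big)^{1/2}(m\log M+C)^{1/2}\le\frac{\sqrt{m\gamma}}{2\pi}\frac{\log n}{\sqrt n}+\frac C{\sqrt n}.$$

Together with (16) and (17), this proves the bound for $\Delta_m(n)$.

Finally, let $f$ have any shape. Taking complements shows that $\delta_{\rm Ku}(f)=\sup_I(-\int_Ig)$. For an arc $I$ of length $\ell$, take $\sigma_0=\mathbf 1_I$ and let the $z_j$ be its two endpoints. Young's classical inequality $\sum_{k\le M}k^{-1}\cos k\ell\ge-1$ gives

$$\sum_{k\le M}k|\varphi_{\sigma_0}(k)|^2=\sum_{k\le M}\frac{2-2\cos k\ell}k\le2\log M+4 .$$

Steps 2 and 3 now apply with $m=2$. ∎

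**Proof of Theorem 4:** Only the lower bounds remain. Fix $\eta\in(0,1)$. Let $\tau\in(0,1)$ be a small number, to be chosen depending on $\eta$, and let $M>1/\tau$.

*Step 1: one jump.* For $t>0$, let $e_t$ be the $2\pi$-periodisation of $t^{-1}\operatorname{sgn}(x)e^{-|x|/t}$. Then

$$e_t(\theta)=\frac{\sinh((\pi-\theta)/t)}{t\sinh(\pi/t)}\quad(0<\theta<2\pi),\qquad \varphi_{e_t}(k)=\frac{2ikt}{1+k^2t^2}.$$

Define

$$\omega(t)=\big[\min\{1,\eta\log(Mt),\eta\log(\tau/t)\}\big]_+,\qquad w_0=\int_{1/M}^\tau\omega(t)\,e_t\,\frac{dt}t .$$

The function $w_0$ is odd, and it is nonincreasing on $(0,2\pi)$. On $(0,\pi]$ we have $0\le e_t(\theta)\le t^{-1}e^{-\theta/t}$, and $\int_0^\pi e_t=\tanh(\pi/(2t))$. Hence

$$|w_0(\theta)|\le\min\{M,1/d(\theta)\},\qquad \int_0^\pi w_0=\log M+O(1),\tag{18}$$

where the $O(1)$ term refers to $M\to\infty$ with $\eta$ and $\tau$ fixed. Also $\varphi_{w_0}(k)=i\pi\Theta(k)$, where

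$$\Theta(y)=\frac2\pi\int_0^\infty\frac{\omega(u/y)}{1+u^2}\,du .$$

From this formula,

$$0\le\Theta(y)\le\min(1,\tau y),\qquad |\Theta(y)-\Theta(y')|\le\eta|\log(y/y')|.\tag{19}$$

In particular, (10) gives $\sum_k k^{-2}\Theta(k)^2\le2\tau$.

*Step 2: the perturbation.* Put

$$w=v+\sum_{j=1}^m\xi_j\,w_0(\cdot-x_j),$$

where the $x_j$ are distinct multiples of $\pi/m$ modulo $2\pi$. The points and signs are chosen as follows.

- For $\Delta_m$, all $\xi_j=1$. For the PR-type estimator the $x_j$ include $0$ and $\pi$. For the standard estimator $x_j=2\pi j/m$.
- For $\Delta_{\rm Ku}$, take $m=2$, $(x_1,x_2)=(0,\pi)$ and $(\xi_1,\xi_2)=(1,-1)$.

The correction $v$ controls large bandwidths. For the PR-type estimator, $v$ has period $\pi$ and equals $\tau^{1/4}(\pi/2-\theta)$ on $(0,\pi)$. Thus $\varphi_v(k)=2\pi i\tau^{1/4}/k$ for even $k$, and $\varphi_v(k)=0$ for odd $k$. For the standard estimator, $v$ is minus the first harmonic of $\sum_j\xi_jw_0(\cdot-x_j)$, so that $\varphi_w(1)=0$. In the case of $\Delta_m$ this harmonic already vanishes, and $v=0$.

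In both constructions for $\Delta_m$, the function $w$ is nonincreasing between consecutive points $x_j$. Any density $f_0+aw$ with $a>0$ therefore has at most $m$ modes.

The sequence $P(k)=|\sum_j\xi_je^{ikx_j}|^2$ has period $2m$ and mean $m$. In all cases $\int w=0$ and, uniformly in $\eta$, $\tau$ and $M$,

$$|w|\le CM,\qquad |\varphi_w(k)|^2=\pi^2P(k)\Theta(k)^2+O(1/k),\qquad \sum_k\frac{|\varphi_w(k)|^2}{k^2}\le C\sqrt\tau.\tag{20}$$

*Step 3: a bound for all bandwidths.* Let $B_w(h)=\sum_k(2\lambda_k-\lambda_k^2)|\varphi_w(k)|^2$. We claim that, if $\tau$ is small enough,

$$B_w(h)\le(1+C_0\eta)\frac{m\pi^2}\gamma S(h)\qquad\text{for all }h>0\text{ and }M>1/\tau,\tag{21}$$

where $C_0$ depends only on $K$ and $m$.

For $h\le1$, Lemma 2(ii), (19) and (20) give

$$hB_w(h)\le\pi^2\Theta(1/h)^2\,h\sum_k\psi(hk)P(k)+C\eta\,h\sum_k|\psi(hk)\log(hk)|+Ch\{1+\log(1/h)\}.$$

The second term is at most $C\eta$. Taking Riemann sums over each residue class modulo $2m$ shows that $h\sum_k\psi(hk)P(k)\to m\Psi>0$ as $h\to0$. Also $hS(h)\to\pi R=\gamma\Psi$ and $\Theta\le1$. So (21) holds for $h\le h_0$, where $h_0\le1$ depends on $\eta$ but not on $\tau$ or $M$.

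Take $h_1$ from Lemma 2(iii). On $[h_0,h_1]$ the function $S$ is bounded away from zero, while $B_w\le C_\eta\sqrt\tau$ by Lemma 2(i) and (20). So (21) holds there for small $\tau$.

Let $h\ge h_1$. For the standard estimator, $\varphi_w(1)=0$, and Lemma 2(iii) and (20) give $B_w(h)\le C\sqrt\tau\,S(h)$. For the PR-type estimator, Lemma 2(iii) gives

$$B_w(h)\le2c_h\Big\{2\sum_{k\text{ odd}}\frac{|\varphi_w(k)|^2}{k^2}-\frac{|\varphi_w(2)|^2}4\Big\}.$$

The sum over odd $k$ is at most $C\tau$, whereas $|\varphi_w(2)|\ge\pi\tau^{1/4}-C\tau$. The right side is therefore negative for small $\tau$. This proves (21), and we fix such a $\tau$.

*Step 4: the densities.* Take

$$M=\frac{\sqrt n}{\log n},\qquad a^2=\frac{(1-\eta)\gamma}{(1+C_0\eta)m\pi^2n},\qquad f=f_0+aw .$$

For large $n$, (20) shows that $f$ is a bounded positive density and that $p_k\le C/n$. By (21), for large $n$ and all $h>0$,

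$$nB(h)=na^2B_w(h)\le(1-\eta)S(h)<(1-C/n)S(h)\le V(h).$$

Thus $N(f)>n$.

In the construction for $\Delta_m$, (18) shows that $w$ has integral $\log M+O(1)$ over each of the $m$ disjoint arcs $(x_j,x_j+\pi/(2m))$. Hence $\delta_{\rm TV}(f)\ge a\{m\log M+O(1)\}$. In the construction for $\Delta_{\rm Ku}$, we have $\delta_{\rm Ku}(f)\ge a\int_0^\pi w=a\{2\log M+O(1)\}$.

Since $\log M\sim\frac12\log n$, letting first $n\to\infty$ and then $\eta\to0$ gives both lower bounds. ∎

**Proof of Corollary 1:** For $t>0$ let $n=\lceil t\delta^{-2}\log^2(1/\delta)\rceil$. By Theorem 4, $\Delta_m(n)/\delta\to\{m\gamma/(\pi^2t)\}^{1/2}$ as $\delta\to0$.

If $t>m\gamma/\pi^2$, then eventually $\Delta_m(n)<\delta$, so every density in the first supremum has $N(f)\le n$. If $t<m\gamma/\pi^2$, then eventually $\Delta_m(n)>\delta$, so one of them has $N(f)>n$. The argument for the Kuiper distance is the same. ∎
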